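# Blind Attacks on Machine Learners: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beatson, Wang and Liu bound the information available to a learner whose training data have been mixed with uniform noise. Their main theorem is false as printed on continuous sample spaces, whatever constant is used, so it cannot be proved at full strength. We give a two-line proof of a corrected theorem. It has the same constant, which is optimal, and has the $L^2$ distance in place of total variation. On finite sample spaces, with total variation read as the $L^1$ distance, it gives the printed inequality with a factor of two to spare. The valid part of their second theorem, on the mimic attack, is a special case of the same inequality. The corrected theorem still yields their rate for mean estimation under uniform attack, provided the range of the noise grows with the sample size.

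## 1 Introduction

An attacker who knows nothing about a training set can still slow learning by adding random points to it. Beatson, Wang and Liu [1] quantify this through the symmetrized KL divergence

$$J(P_1,P_2)=D_{\mathrm{KL}}(P_1\|P_2)+D_{\mathrm{KL}}(P_2\|P_1).$$

Let $G$ be uniform on a compact set $\mathcal Z$, and let $P_i=\alpha F_i+(1-\alpha)G$. Their Theorem 1 asserts that if $F_1,F_2$ are mutually absolutely continuous and dominate $G$, then

$$J(P_1,P_2)\le \frac{\alpha^2}{1-\alpha}\,\mathrm{Vol}(\mathcal Z)\,\|F_1-F_2\|_{\mathrm{TV}}^2. \tag{U}$$

To see that this can fail, take $\mathcal Z=[0,1]$, $\alpha=1/2$, and the densities

$$f_1=0.9+\mathbb 1_{[0,\,0.1]},\qquad f_2=0.9+\mathbb 1_{[0.9,\,1]}.$$

All the hypotheses hold, and the left side of (U) is $0.1\log(29/19)>0.04$. The right side is $0.02$ if total variation means the $L^1$ distance, and $0.005$ if it means half that distance.

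We therefore prove (U) in the setting where it holds, together with a sharp replacement for the general case. The proof uses one fact: the injected data put a common floor under the two observed densities, and above that floor the logarithm is Lipschitz.

## 2 Setting and contributions

### 2.1 Setting

The learner receives $n$ independent draws from $\alpha F_\theta+(1-\alpha)G$ and estimates $\theta$. The attacker chooses $G$ without knowing $\theta$. Unless stated otherwise, $0<\alpha<1$.

Densities are taken with respect to a measure $\mu$ on $\mathcal Z$. For the uniform attack we assume $0<\mathrm{Vol}(\mathcal Z)=\mu(\mathcal Z)<\infty$. In the *continuous case*, $\mu$ is Lebesgue measure on a compact subset of $\mathbb R^d$. In the *finite case*, it is counting measure on a finite set with at least two points.

The main text of [1] does not fix the normalization of total variation, so we settle (U) under both conventions.

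| | TV is $\lVert f_1-f_2\rVert_1$ | TV is $\frac12\lVert f_1-f_2\rVert_1$ |
|---|---|---|
| Finite case | true, even with the right side halved | false, but true with the right side doubled |
| Continuous case | false for every constant | false for every constant |

With $\|f_1-f_2\|_2$ in place of total variation, (U) is always true.

### 2.2 Related work

The proof of (U) is described in [1] as an adaptation of the proof of Theorem 1 of Duchi, Jordan and Wainwright [2]. The mimic attack is treated by a separate likelihood ratio argument. We rely on these descriptions, not having seen the supplementary appendix of [1].

The argument of [2] has two parts. One uses local differential privacy to bound the difference of the output densities pointwise by total variation. The other is the elementary inequality $|\log(a/b)|\le |a-b|/\min(a,b)$, applied inside the integral for $J$. We borrow the second part and need nothing else. The first part is unavailable in the continuous case, where uniform injection is not locally private: the output $x$ has probability $\alpha$ on input $x$ and probability zero on every other input.

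The closest results for finite spaces are the reverse Pinsker inequalities of Csiszár and Talata [3], Sason [4], and Sason and Verdú [5]. These pass from KL to $\chi^2$, then to the $\ell_2$ and $\ell_1$ distances; see [4, Theorem 3 and Remark 3]. Applying that theorem in both directions is the shortest earlier route we know to the true case of (U). We use the same comparison of norms. Working directly with $J$ removes the passage through $\chi^2$ and saves a factor of two.

Gadat, Kahn, Marteau and Maugis-Rabusseau [6, Appendix C] use a known mixture component as a floor in a $\chi^2$ bound. The linear bound for the mimic attack can also be deduced from Binette's optimal reverse Pinsker inequality [7].

Our ingredients are thus standard. What we add is the reduction of both theorems of [1] to a single step, the optimality of the constant, and the counterexamples, of which we know no earlier record.

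Section 3 fixes notation and recalls the minimax bounds. Section 4 states the results and proves both theorems. Section 5 treats mean estimation and Section 6 concludes. The examples are verified in the appendix.

## 3 Background and problem formulation

### 3.1 Notation

We write $f_i,g,p_i$ for the densities of $F_i,G,P_i$, and set

$$\Delta=f_1-f_2,\qquad V=\mathrm{Vol}(\mathcal Z).$$

Integrals and norms of functions are with respect to $\mu$, and logarithms are natural. Adding the definitions of the two KL divergences gives

$$J(P_1,P_2)=\int (p_1-p_2)(\log p_1-\log p_2),$$

where the integrand is zero wherever $p_1=p_2$.

### 3.2 Minimax framework

Let $\mathfrak M_n$ be the minimax risk for squared Euclidean loss. Our statistical corollaries use two standard bounds ([8, Chapter 2]; see also [2, Sections 2 and 3]). The theorems use neither.

Le Cam's method and Pinsker's inequality give, for any two hypotheses,

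$$\mathfrak M_n\ge \frac{\|\theta_1-\theta_2\|^2}{8}\Big(1-\frac12\sqrt{nJ(P_1,P_2)}\Big). \tag{1}$$

Fano's method gives, for $K\ge2$ hypotheses with $\|\theta_i-\theta_j\|^2\ge4\delta$ whenever $i\ne j$,

$$\mathfrak M_n\ge\delta\Big(1-\frac{nK^{-2}\sum_{i,j}D_{\mathrm{KL}}(P_i\|P_j)+\log2}{\log K}\Big). \tag{2}$$

These numerical constants are the ones appropriate to squared loss, and differ from those displayed in [1].

## 4 Main results

### 4.1 Informed learner, blind attacker

Here the learner knows $G$, so it is the same under both hypotheses.

**Theorem 1 (Fixed and uniform attacks).** *Let $0\le\alpha<1$ and $P_i=\alpha F_i+(1-\alpha)G$, where $g>0$ wherever $\Delta\ne0$. Then, with $0/0=0$,*

$$J(P_1,P_2)\le\frac{\alpha^2}{1-\alpha}\int\frac{\Delta^2}{g}. \tag{3}$$

*If $G$ is uniform, then*

$$J(P_1,P_2)\le\frac{\alpha^2}{1-\alpha}\,V\,\|\Delta\|_2^2, \tag{4}$$

*and in the finite case*

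$$J(P_1,P_2)\le\frac12\cdot\frac{\alpha^2}{1-\alpha}\,V\,\|\Delta\|_1^2. \tag{5}$$

*Proof.* Both $p_1$ and $p_2$ are at least $(1-\alpha)g$, and $\log$ has slope at most $1/c$ on $[c,\infty)$. Hence

$$J(P_1,P_2)=\int(p_1-p_2)(\log p_1-\log p_2)\le\int\frac{(p_1-p_2)^2}{(1-\alpha)g}=\frac{\alpha^2}{1-\alpha}\int\frac{\Delta^2}{g}.$$

Setting $g=1/V$ gives (4). In the finite case $\sum_z\Delta(z)=0$, so each $|\Delta(z)|\le\frac12\|\Delta\|_1$. Thus $\|\Delta\|_2^2\le\frac12\|\Delta\|_1^2$, which gives (5). ∎

Substituting (4) into (1) gives the first corollary.

**Corollary 1.1 (Le Cam bound).** *Under the uniform attack,*

$$\mathfrak M_n\ge\frac{\|\theta_1-\theta_2\|^2}{8}\Big(1-\frac12\sqrt{\frac{\alpha^2}{1-\alpha}\,nV\|\Delta\|_2^2}\Big).$$

**Corollary 1.2 (Local Fano bound).** *Suppose $K\ge2$ hypotheses have densities $f_i\le B$, and that $\|\theta_i-\theta_j\|^2\ge4\delta$ and $D_{\mathrm{KL}}(F_i\|F_j)\le\tau\delta$ for $i\ne j$. Under the uniform attack,*

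$$\mathfrak M_n\ge\delta\Big(1-\frac{\frac{\alpha^2}{1-\alpha}BVn\tau\delta+\log2}{\log K}\Big).$$

*Proof.* The slope of $\log$ on $(0,B]$ is at least $1/B$, so $\|f_i-f_j\|_2^2\le BJ(F_i,F_j)\le2B\tau\delta$. Apply (4) and (2), using $\sum_{i,j}D_{\mathrm{KL}}(P_i\|P_j)=\frac12\sum_{i,j}J(P_i,P_j)$. ∎

The next result, proved in the appendix, shows that our departures from (U) are necessary.

**Proposition 1 (Sharpness and counterexamples).** *Fix $0<\alpha<1$ and let $G$ be uniform. The following hold even among strictly positive densities $f_1,f_2$, which satisfy the hypotheses of [1].*

*(a) In the continuous case, for every $t\in(0,1)$, $J(P_1,P_2)$ is unbounded over pairs with $\|\Delta\|_1=2t$. Moreover, $J(P_1,P_2)/\|\Delta\|_1^2$ is unbounded over pairs with $\frac1{2V}\le f_i\le\frac2V$.*

*(b) The constant in (4) is optimal in the continuous case. The constants in (4) and (5) are optimal on every finite space with at least three points.*

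*(c) If total variation means $\frac12\|\Delta\|_1$, then (U) fails on every finite space with at least two points.*

**Remarks.** The bounds (4) and (5) need no absolute continuity between $F_1$ and $F_2$. Corollary 1.2 gives an effective sample size of at most $\frac{\alpha^2}{1-\alpha}BVn$. This is the expression in [1] when one can take $B=1$, as one always can in the finite case. In the continuous case the total variation form of the Le Cam bound, [1, Corollary 1.1], is also false; see Appendix A.2.

### 4.2 Blind learner, blind attacker

In the mimic attack the learner does not know $G$, and each hypothesis serves as the noise for the other:

$$P_1=\alpha F_1+(1-\alpha)F_2,\qquad P_2=\alpha F_2+(1-\alpha)F_1.$$

As in [1], the range of interest is $\alpha\ge\frac12$. This pair is also produced by a fixed attack, so it needs no new estimate.

**Theorem 2 (Mimic attack).** *For $\frac12\le\alpha<1$ and any $F_1,F_2$,*

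$$J(P_1,P_2)\le\frac{(2\alpha-1)^2}{1-\alpha}\int\frac{\Delta^2}{f_1+f_2}\le\frac{(2\alpha-1)^2}{1-\alpha}\,\|\Delta\|_1. \tag{6}$$

*Proof.* With $\beta=2\alpha-1$ we have $P_i=\beta F_i+(1-\beta)\frac{F_1+F_2}{2}$. Apply (3) with weight $\beta$ and $g=(f_1+f_2)/2$, then use $|\Delta|\le f_1+f_2$. ∎

**Corollary 2.1 (Le Cam bound).** *Under the mimic attack with $\frac12\le\alpha<1$,*

$$\mathfrak M_n\ge\frac{\|\theta_1-\theta_2\|^2}{8}\Big(1-\frac12\sqrt{\frac{(2\alpha-1)^2}{1-\alpha}\,n\min\{\|\Delta\|_1,\;J(F_1,F_2)\}}\Big).$$

*Proof.* Since $|\log a-\log b|\ge|a-b|/(a+b)$, the integral in (6) is also at most $J(F_1,F_2)$. Apply (1). ∎

**Remarks.** The outer inequality in (6) is the first bound of [1, Theorem 2], with total variation read as $\|\Delta\|_1$. Corollary 2.1 confirms the factor $(2\alpha-1)^2/(1-\alpha)$ claimed there for the effective sample size. That theorem also states a bound quadratic in total variation. For $\alpha>\frac12$ no such bound holds with any constant; see Appendix A.3.

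## 5 Minimax rates of convergence under blind attack

The corrected theorem recovers the rate in [1, Proposition 1]. Consider estimating $\theta=\mathbb E X$ over all densities on $\mathcal Z=[-M,M]$ with $\mathbb EX^2\le1$.

**Proposition 2 (Mean estimation under uniform attack).** *Let $t=\frac12\min\{1,\sqrt{(1-\alpha)/(\alpha^2n)}\}$ and $M=t^{-1/2}$. Under the uniform attack on $[-M,M]$,*

$$\mathfrak M_n\ge\frac1{32}\min\Big\{1,\sqrt{\frac{1-\alpha}{\alpha^2n}}\Big\}.$$

*Proof.* Write $U_I$ for the uniform distribution on $I$, note that $M>1$, and take

$$F_1=(1-t)U_{[-1,1]}+tU_{[0,M]},\qquad F_2=(1-t)U_{[-1,1]}+tU_{[-M,0]}.$$

Both second moments equal $(1-t+tM^2)/3\le1$. The means are $\pm tM/2$, so $(\theta_1-\theta_2)^2=t$. Also $V\|\Delta\|_2^2=2M\cdot2t^2/M=4t^2$. The square root in Corollary 1.1 is therefore at most $1$, and $\mathfrak M_n\ge t/16$. ∎

The interval must grow with $n$. The sample mean divided by $\alpha$ is unbiased with variance at most $M^2/(\alpha^2n)$, so on a fixed interval the risk is $O(1/n)$.

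## 6 Discussion

Both attacks are governed by (3), which measures the difference between two hypotheses in $L^2$ with weight $1/g$. Uniform noise makes the weight constant, while mimicry adapts it to the hypotheses. On a finite space the difference cannot concentrate on less than one point, so squared total variation controls the uniform attack. On a continuous space it can concentrate on an arbitrarily small set that the noise rarely hits, and this is why (U) fails. We have not re-examined the regression bound or the mimic-attack mean bound of [1, Propositions 2 and 3].

## Appendix A: Sharpness and counterexamples

Let $G$ be uniform. Choose disjoint sets $A_1,A_2$ with $G(A_1)=G(A_2)=\varepsilon\in(0,\frac12)$. In the continuous case every such $\varepsilon$ is available. On a space of $k\ge3$ points we use singletons, so $\varepsilon=1/k$.

For $h\in(0,1]$, let $H$ be the distribution with $dH/dG=h$ on $A_1\cup A_2$ and $dH/dG=(1-2\varepsilon h)/(1-2\varepsilon)$ elsewhere. Thus $H=G$ when $h=1$. For $t\in(0,1)$ put

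$$F_i=(1-t)H+t\,G(\,\cdot\mid A_i).$$

The densities are strictly positive, and

$$\|\Delta\|_1=2t,\qquad V\|\Delta\|_2^2=2t^2/\varepsilon. \tag{7}$$

### A.1 Proof of Proposition 1

Set $b=1-\alpha+\alpha(1-t)h\le1$. Under the uniform attack, $dP_i/dG$ equals $b+\alpha t/\varepsilon$ on $A_i$ and $b$ on $A_{3-i}$. The two densities agree elsewhere. Therefore

$$J(P_1,P_2)=2\alpha t\log\Big(1+\frac{\alpha t}{\varepsilon b}\Big). \tag{8}$$

(a) Take $h=1$. For fixed $t$, (8) tends to infinity as $\varepsilon\to0$. If instead $\varepsilon=t<\frac12$, each $f_i$ takes only the values $(1-t)/V$ and $(2-t)/V$, while

$$\frac{J(P_1,P_2)}{\|\Delta\|_1^2}\ge\frac{\alpha\log(1+\alpha)}{2t}\longrightarrow\infty\qquad(t\to0).$$

(b) Fix $\varepsilon$ and $h$. By (7) and (8),

$$\lim_{t\to0}\frac{J(P_1,P_2)}{V\|\Delta\|_2^2}=\frac{\alpha^2}{1-\alpha+\alpha h}.$$

Letting $h\to0$ shows that (4) is optimal. When the $A_i$ are singletons, $\|\Delta\|_2^2=\frac12\|\Delta\|_1^2$, so (5) is optimal too.

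(c) Under this normalization the right side of (U) is half that of (5), so (b) settles $k\ge3$. For $k=2$ take $f_1=(s+t,1-s-t)$ and $f_2=(s,1-s)$ with small $s,t>0$. The total variation is $t$. With $q=\alpha s+(1-\alpha)/2$,

$$\lim_{t\to0}\frac{J(P_1,P_2)}{t^2}=\alpha^2\Big(\frac1q+\frac1{1-q}\Big).$$

As $s\to0$ this tends to $\frac{2\alpha^2}{1-\alpha}+\frac{2\alpha^2}{1+\alpha}$, whereas (U) allows only $\frac{2\alpha^2}{1-\alpha}$. ∎

### A.2 Failure of the total variation Le Cam bound

In the continuous case, for $n\ge2$, take $h=1$, $t=n^{-2/3}$ and $\varepsilon=n^{-2}$. Let the model consist of $F_1$ and $F_2$, with $|\theta_1-\theta_2|=1$. Consider the estimator that outputs $\theta_1$ if some observation lies in $A_1$, and $\theta_2$ otherwise. Since $P_1(A_1)\ge\alpha t$ and $P_2(A_1)\le\varepsilon$,

$$\mathfrak M_n\le\max\{e^{-\alpha n^{1/3}},\,1/n\}\longrightarrow0.$$

But $n\|\Delta\|_1^2=4n^{-1/3}\to0$, so the lower bound in [1, Corollary 1.1] has a positive limit. The contradiction persists if its numerical constants are replaced by any other positive ones.

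### A.3 Failure of the quadratic mimic bound

Let $\frac12<\alpha<1$, and in the continuous case take $h=1$ and $\varepsilon=t<\frac12$. Under the mimic attack, $dP_i/dG$ equals $1+\alpha-t$ on $A_i$ and $2-\alpha-t$ on $A_{3-i}$. The two densities agree elsewhere, so

$$J(P_1,P_2)=2(2\alpha-1)\,t\,\log\frac{1+\alpha-t}{2-\alpha-t}.$$

The logarithm has a positive limit as $t\to0$, while $\|\Delta\|_1^2=4t^2$. Hence $J(P_1,P_2)/\|\Delta\|_1^2\to\infty$. Collapsing $A_1$, $A_2$ and the rest of $\mathcal Z$ to three points changes neither quantity, so the quadratic bound also fails on a three-point space.
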